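\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the quadratic Mar\v{c}enko-Pastur law\\ for Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux, Espana and Smerlak (2025) found that the spectrum of the Kendall
matrix of $p$ independent variables, observed $n$ times, converges almost surely
to one third of a Mar\v{c}enko-Pastur law when $p\sim q'n^2/2$. We give a short,
self-contained proof. An orthogonal projection makes the vector of pairwise signs
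exactly isotropic, and the Efron-Stein inequality controls its quadratic forms in
a few lines. The argument needs no Hoeffding decomposition, and the only moments
it computes are those of a product of two signs.
\end{abstract}

\section{Introduction}

The Mar\v{c}enko-Pastur (MP) law \cite{MP} describes the spectrum of a sample
covariance matrix whose dimension $p$ is proportional to the sample size $n$. For
Kendall's rank correlation matrix $\btau$, Bandeira, Lodhia and Rigollet
\cite{BLR} obtained an affine image of this law. Later work in the same regime
treats the largest eigenvalue \cite{Bao}, linear spectral statistics \cite{LWL}
and general antisymmetric kernels \cite{BGE}.

Bousseyroux, Espana and Smerlak \cite{BES} discovered a second MP law when $p$ is
of order $n^2$. They apply the Hoeffding decomposition, bound the rank of the
linear and cross terms, and obtain almost sure concentration from Burkholder's
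inequality. They then compute the mean of the quadratic form that arises in the
cavity method, and refer to the Wishart case \cite{BS} for the rest. That
remaining part also needs a bound on the fluctuations of the quadratic form. In
\cite{BS} the bound comes from independence of the coordinates, which pairwise
signs do not have. A suitable bound, much stronger than necessary, was proved by
Bao \cite[Proposition 2.4 of the arXiv preprint]{Bao}, through several pages of
martingale estimates on the Hoeffding components. The most direct complete proof
we can assemble from the literature thus combines the reduction of \cite{BES},
Bao's estimate, and the general MP theorem of Bai and Zhou \cite{BZ} or Yaskov
\cite{Yas}.

The proof below uses none of these results. It rests on two observations. First,
the sign vector is exactly isotropic on a deterministic subspace of codimension
at most $n$. Projecting onto it replaces the Hoeffding decomposition and creates
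no cross terms (Proposition~\ref{prop:iso}). Second, each observation affects
$n-1$ signs, while each sign depends on only two observations. By the Efron-Stein
inequality, this count alone gives the fluctuation bound
(Proposition~\ref{prop:var}), and this is the main saving. What is left is the
standard leave-one-out computation, as in \cite{BZ,Yas}. We carry it out in full,
on the negative real axis, where it takes one paragraph.

\section{Main result}

\paragraph{Kendall Correlation Matrix.}
Let $(x_{ki})$ be a $p\times n$ array of independent real random variables. The
entries of row $k$ share a law without atoms, which may vary with $k$. Nothing
else is assumed about these laws. We write $|\cdot|$ for the Euclidean norm and
$\|\cdot\|$ for the operator norm.

\begin{definition}[Kendall Correlation Matrix]
Put $M=n(n-1)/2$. The sign vector of row $k$ is
\[
  v_k=\big(\sign(x_{ki}-x_{kj})\big)_{i<j}\in\R^M .
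\]
Let $\Theta$ be the $p\times M$ matrix with rows $v_k^\top/\sqrt M$. The Kendall
correlation matrix is $\btau=\Theta\Theta^\top$.
\end{definition}

Each row is ordered according to a uniform random permutation, so
$v_1,\dots,v_p$ are i.i.d. The empirical spectral distribution (ESD) of $\btau$
is the probability measure giving mass $1/p$ to each of its eigenvalues.

\paragraph{Kendall's Limiting Spectral Distribution.}
Let $Y_q$ have the MP law with parameter $q$, recalled in
Appendix~\ref{app:rmt}. We quote the linear regime for comparison only.

\begin{theorem}[Bandeira, Lodhia and Rigollet \cite{BLR}]\label{thm:linear}
If $p/n\to q\in(0,\infty)$, the ESD of $\btau$ converges weakly, in probability,
to the law of $1/3+(2/3)Y_q$.
\end{theorem}

The theorem we prove is the following.

\begin{theorem}[Bousseyroux, Espana and Smerlak \cite{BES}]\label{thm:main}
Let $p=p(n)$ satisfy $q_n':=p/M\to q'\in(0,\infty)$. Then, almost surely, the ESD
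of $\btau$ converges weakly to the law of $(1/3)Y_{q'}$.
\end{theorem}

The constant $1/3$ can be read off the covariance matrix of $v_k$, which is
computed for instance in \cite{Bao}. This matrix has $n-1$ eigenvalues equal to
$(n+1)/3$, and all the others equal $1/3$. The large eigenvalues carry
asymptotically two thirds of the trace. However, when $p$ is of order $n^2$,
deleting $n-1$ directions cannot change the limit of the ESD. We therefore begin
by deleting them.

\section{Proof of Theorem \ref{thm:main}}

Fix $t>0$. For a positive semidefinite $m\times m$ matrix $A$ with eigenvalues
$\lambda_i$, set
\begin{equation}\label{eq:N}
  N(A)=\sum_{i=1}^m\frac{\lambda_i}{\lambda_i+t}
      =\tr\big[A(A+t)^{-1}\big]=m-t\,\tr(A+t)^{-1}.
\end{equation}
Zero eigenvalues do not contribute to $N$. By the standard facts on Stieltjes
transforms in Appendix~\ref{app:rmt}, it is enough to show that $N(3\btau)/p$
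converges almost surely to the unique solution $s\in[0,1]$ of
\begin{equation}\label{eq:MP}
  s\,(t+1-q's)=1-q's .
\end{equation}

We use two tools. The first is the Efron-Stein inequality \cite{ES,Steele},
\cite[Theorem 3.1]{BLM}. Let $Z$ be a square-integrable function of finitely many
independent random elements, and let $Z^{(i)}$ be its value when the $i$th
element is replaced by an independent copy. Then
\begin{equation}\label{eq:ES}
  \Var Z\le\frac12\sum_i\E\big(Z-Z^{(i)}\big)^2 .
\end{equation}
The second is the rank-one update, checked in Appendix~\ref{app:rank}. If $A$ is
positive semidefinite, $w$ is a vector and $\xi=w^\top(A+t)^{-1}w$, then
\begin{equation}\label{eq:SM}
  w^\top(A+ww^\top+t)^{-1}w=\frac{\xi}{1+\xi},
  \qquad 0\le N(A+ww^\top)-N(A)\le1 .
\end{equation}

\paragraph{Reduction to isotropic vectors.}
Extend each $a\in\R^M$ to an antisymmetric array by $a_{ji}=-a_{ij}$ and
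$a_{ii}=0$, keeping $|a|^2=\sum_{i<j}a_{ij}^2$. Let $\Pi$ be the orthogonal
projection onto
\[
  \mathcal C=\Big\{a\in\R^M:\ \sum_{j}a_{ij}=0\ \text{ for } i=1,\dots,n\Big\}.
\]
There are $n$ constraints, so $I-\Pi$ has rank at most $n$.\footnote{This
splitting is classical. The space $\mathcal C$ is the cycle space of the complete
graph, familiar from the Hodge decomposition of pairwise comparisons \cite{JLYY}.
The discarded part of $\btau$ is a multiple of Spearman's matrix, as in the
projection of Kendall's statistic onto linear rank statistics \cite{HS}.} Define
\[
  w_k=\sqrt{3/M}\;\Pi v_k,\qquad S=\sum_{k=1}^p w_kw_k^\top .
\]

\begin{proposition}\label{prop:iso}
We have $\E[w_kw_k^\top]=\Pi/M$ and $0\le N(3\btau)-N(S)\le n$.
\end{proposition}

\begin{proof}
Drop the row index, and write $v_{ij}=\sign(x_i-x_j)$ for all $i\ne j$. Signs on
disjoint pairs are independent and centered. For distinct $i,j,l$, the product
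$v_{ij}v_{il}$ equals $-1$ exactly when $x_i$ lies between $x_j$ and $x_l$. This
has probability $1/3$, so $\E[v_{ij}v_{il}]=1/3$. Since $a_{ij}v_{ij}$ depends
only on the unordered pair $\{i,j\}$, every $a\in\mathcal C$ satisfies
\begin{equation}\label{eq:cov}
  \E(a^\top v)^2
  =|a|^2+\frac13\sum_i\sum_{j\ne l}a_{ij}a_{il}
  =|a|^2+\frac13\Big[\sum_i\Big(\sum_ja_{ij}\Big)^2-2|a|^2\Big]
  =\frac{|a|^2}{3}.
\end{equation}
Taking $a=\Pi b$ with $b\in\R^M$ arbitrary gives the first claim. For the second,
write
\[
  3\btau=3\Theta\Pi\Theta^\top+3\Theta(I-\Pi)\Theta^\top .
\]
The first term has the same nonzero eigenvalues as $3\Pi\Theta^\top\Theta\Pi=S$.
The second is a sum of at most $n$ matrices of the form $ww^\top$. Now apply
\eqref{eq:SM} to each of these.
\end{proof}

Put $s_n=N(S)/p$, which lies in $[0,1]$ because $S$ has rank at most $p$. Since
$n/p\to0$, it remains to show that $s_n\to s$ almost surely.

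\paragraph{Step 1: concentration.}
Resampling $w_k$ changes $N(S)$ by at most $1$, because by \eqref{eq:SM} the old
and new values both exceed $N(S-w_kw_k^\top)$ by an amount in $[0,1]$. Hence
\eqref{eq:ES} gives
\begin{equation}\label{eq:conc}
  \Var s_n\le\frac1{2p}.
\end{equation}
This is summable in $n$, as $p\sim q'n^2/2$. By Chebyshev's inequality and the
Borel-Cantelli lemma, $s_n-\E s_n\to0$ almost surely.

\paragraph{Step 2: convergence of the mean.}
The key estimate is the following.

\begin{proposition}\label{prop:var}
Let $v$ be the sign vector of one row. For every deterministic real symmetric
$M\times M$ matrix $A$,
\[
  \Var(v^\top Av)\le16(n-1)M\|A\|^2=\frac{32M^2}{n}\|A\|^2 .
\]
\end{proposition}

\begin{proof}
Let $D_i$ be the coordinate projection of $\R^M$ onto the $n-1$ pairs containing
$i$. Resample the $i$th observation of the row, and call the new sign vector
$v'$. Then $v-v'$ is supported on these pairs, so $|v-v'|^2\le4(n-1)$ and
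\[
  v^\top Av-v'^\top Av'=(v-v')^\top D_iA(v+v').
\]
The vectors $v$ and $v'$ have the same law, so the Cauchy-Schwarz inequality
gives
\[
  \E\big(v^\top Av-v'^\top Av'\big)^2
  \le4(n-1)\,\E|D_iAv+D_iAv'|^2\le16(n-1)\,\E|D_iAv|^2 .
\]
Each pair contains two indices, so $\sum_i|D_iAv|^2=2|Av|^2\le2M\|A\|^2$. Sum
over $i$ and apply \eqref{eq:ES}.
\end{proof}

Now let $S'=S-w_1w_1^\top$, $G=(S'+t)^{-1}$ and $\xi=w_1^\top Gw_1\ge0$. The $p$
terms of $N(S)=\sum_kw_k^\top(S+t)^{-1}w_k$ have the same law, so \eqref{eq:SM}
yields
\begin{equation}\label{eq:cavity}
  \E s_n=\E\,\frac{\xi}{1+\xi}.
\end{equation}
Write $X\approx X'$ when $\E|X-X'|\to0$. We claim that
\begin{equation}\label{eq:chain}
  \xi\;\approx\;\frac{\tr(\Pi G)}{M}\;\approx\;\frac{\tr G}{M}
  \;=\;\frac{1-N(S')/M}{t}\;\approx\;\frac{1-q_n'\,\E s_n}{t}\;=:\;\eta_n .
\end{equation}
For the first approximation, condition on $G$, which is independent of $v_1$ and
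has norm at most $1/t$. The conditional mean of $\xi$ is $\tr(\Pi G)/M$ by
Proposition~\ref{prop:iso}. Its conditional variance is at most $288/(nt^2)$ by
Proposition~\ref{prop:var} with $A=3\Pi G\Pi/M$. The second approximation has
error at most $n/(tM)$, since $I-\Pi$ is a projection of rank at most $n$. The
equality is \eqref{eq:N}. The last approximation follows from
$|N(S')-ps_n|\le1$ and \eqref{eq:conc}.

The number $\eta_n$ is nonnegative because $N(S)\le M$, and $x\mapsto x/(1+x)$ is
$1$-Lipschitz on $[0,\infty)$. So \eqref{eq:cavity} and \eqref{eq:chain} give
\[
  \E s_n=\frac{\eta_n}{1+\eta_n}+o(1)
        =\frac{1-q_n'\,\E s_n}{t+1-q_n'\,\E s_n}+o(1),
\]
where the last denominator is at least $t$. Every limit point of
$\E s_n\in[0,1]$ therefore solves \eqref{eq:MP}, and so $\E s_n\to s$. Together
with Step~1, this proves Theorem~\ref{thm:main}. \qed

\paragraph{Other kernels.}
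The extension stated in \cite{BES} follows in the same way. Let all the $x_{ki}$
have one fixed law, and replace $\sign(x-y)$ by a bounded measurable
antisymmetric function $\phi(x,y)$. The computation \eqref{eq:cov} now gives
$\E(a^\top v)^2=\alpha|a|^2$ on $\mathcal C$, where
\[
  \alpha=\E\,\phi(x_1,x_2)^2-2\,\E\big[\phi(x_1,x_2)\phi(x_1,x_3)\big].
\]
This is the constant of \cite{BES} with its square expanded. The bound in
Proposition~\ref{prop:var} is multiplied by $\sup|\phi|^4$. If $\alpha>0$, the
proof with the factor $3$ replaced by $1/\alpha$ shows that the ESD converges
almost surely to the law of $\alpha Y_{q'}$. If $\alpha=0$, then $\Pi v_k=0$
almost surely, so the matrix has rank at most $n$ and the limit is $\delta_0$.

\appendix

\section{RMT Reminders}\label{app:rmt}

\begin{definition}
For $q>0$, put $\lambda_\pm=(1\pm\sqrt q)^2$. The MP law with parameter $q$ is
\[
  \max(1-1/q,\,0)\,\delta_0+
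  \frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi q\lambda}\,
  \mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda .
\]
\end{definition}

The classical formula for its Stieltjes transform \cite[Section 3.3.1]{BS},
evaluated at $-t<0$, reads
\[
  \E\,\frac{Y_q}{Y_q+t}=1-t\,\E\,\frac1{Y_q+t}
  =\frac{1+q+t-\sqrt{(1+q+t)^2-4q}}{2q}.
\]
This is the smaller root of $qs^2-(1+q+t)s+1$. The polynomial equals $1$ at $s=0$
and $-t$ at $s=1$, so this is its only root in $[0,1]$. For $q=q'$, its vanishing
is equation \eqref{eq:MP}.

We also use the continuity theorem for Stieltjes transforms in its real form.

\begin{lemma}\label{lem:cont}
Let $\mu_n$ and $\mu$ be probability measures on $[0,\infty)$. If
$\int\frac{\lambda}{\lambda+t}\,d\mu_n\to\int\frac{\lambda}{\lambda+t}\,d\mu$ for
every rational $t>0$, then $\mu_n\to\mu$ weakly.
\end{lemma}

\begin{proof}
Integrals converge for every function in the closed span, in $C([0,\infty])$, of
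$1$ and the functions $(\lambda+t)^{-1}$ with $t>0$ rational. This closed span
contains $(\lambda+t)^{-1}(\lambda+t')^{-1}$, by partial fractions if $t\ne t'$
and by a uniform limit if $t=t'$. It is thus an algebra, and it separates points.
By the Stone-Weierstrass theorem it is all of $C([0,\infty])$. So $\mu_n\to\mu$
vaguely, and also weakly since $\mu$ has mass $1$.
\end{proof}

If $\mu_n$ is the ESD of $3\btau$, then
$\int\frac{\lambda}{\lambda+t}\,d\mu_n=N(3\btau)/p$. Lemma~\ref{lem:cont} involves
only countably many $t$, so almost sure convergence for each fixed $t$ implies
almost sure weak convergence.

\section{Proof of the rank-one update \eqref{eq:SM}}\label{app:rank}

Let $G=(A+t)^{-1}$. The Sherman-Morrison formula states that
\[
  (A+ww^\top+t)^{-1}=G-\frac{Gww^\top G}{1+\xi}.
\]
Multiplying by $w^\top$ on the left and $w$ on the right gives
$\xi-\xi^2/(1+\xi)=\xi/(1+\xi)$. Taking traces and using \eqref{eq:N} gives
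\[
  N(A+ww^\top)-N(A)=\frac{t\,w^\top G^2w}{1+\xi}.
\]
This lies in $[0,1]$, because $0\preceq tG^2\preceq G$. \qed

\end{document}
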